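\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\law}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Finite-Field Structure of Full-Support Cancellative Uplinks That Admit Optimal Coding Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite-field uplink, a relay can decode a sum of messages while each user signals at its user-to-relay capacity. This paper asks which other uplinks allow this. We treat two users who encode without feedback, over a finite-input memoryless uplink that has full support (with a moment condition for continuous outputs) and is cancellative (changing one input changes the output law). The noise may be of any strength. We show that the relay can decode an invertible finite-field linear function at a maximal point of the uplink cut-set region if and only if, up to time sharing and relabeling of the letters in use, the uplink consists of a finite-field adder and an interference-free part. If the function may be nonlinear, or if any relaying scheme reaches that point over a downlink with no spare capacity, the same structure is necessary, except that the adder may have several layers linked by carries. Carries can occur, even ones that come from no group. We deduce exact criteria for uplinks where one user has at most three letters and for Gaussian uplinks with finite constellations, and give an extension to any number of users with arbitrary message sharing.
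\end{abstract}

\section{Introduction}

This paper studies users who exchange messages through a relay, where the channel to the relay (the \emph{uplink}) is not assumed to have any algebraic form.

Ong, Johnson, and Kellett found the capacity region for finite-field uplinks, first with private messages~\cite{ojk11} and then with pairwise shared messages~\cite{ojk13}. Their relay decodes a linear function of the messages while each user signals as fast as it could alone. In~\cite{ojk13} they left open whether codes with this property exist on general uplinks.

We answer this question for two users without feedback, on finite-input uplinks that have full support and are cancellative. For linear functions we obtain a single-letter necessary and sufficient condition: whatever part of the inputs interferes must be added in a finite field. For arbitrary functions, and for arbitrary relaying over a downlink with no spare capacity, we show that it must be added digit by digit in finite fields, possibly with carries.

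\subsection{A Challenge: To Find Algebra in a Channel That Is Given Without Any}

The known constructions start from an addition. They include linear codes for matched channels~\cite{ng07}, lattice codes for the additive white Gaussian noise (AWGN) uplink~\cite{ncl10}, and linear codes imposed on general channels~\cite{okj10,lim18}. Noiseless uplinks need no algebra at all~\cite{oj12}, so any converse must exploit the noise.

The closest converses address other questions. Karamchandani et al.~\cite{knd13} showed that most target functions gain nothing from joint coding over deterministic channels. Zhu et al.~\cite{zlg17} showed that good computation codes can be bad multiple-access codes. Sun~\cite{sun26} used entropic sumset inequalities for distributed linear computation. Bounds below the cut-set bound are also known for one-way relay channels~\cite{egn22}.

There are three difficulties here. (i) The function is part of the design and need not act letter by letter. (ii) The relay is not asked to remove the noise. (iii) The relay may decode part of each message outright, so the algebra may be confined to part of each input. We first prove that the relay can in fact remove all the noise. We then show that the input alphabets split into Latin squares, and we take these apart one abelian layer at a time.

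Several tools are borrowed. Good codes have nearly memoryless outputs~\cite{sv97}, and revealing random letters decorrelates the others~\cite{mon08,rt12}. Conditionally independent copies are used as in~\cite{zy98}. Our closure conditions are variants of the Reidemeister and Thomsen conditions~\cite{dk74} (see~\cite{gl20} for an approximate version) and of centrality in commutator theory~\cite{fm87}. The tension between error correction and noncommutativity appears in Forney's work on group codes~\cite{for92}.

\section{Main Results}

\subsection{Channel Model}

Users 1 and 2 hold independent uniform messages $W_1$ and $W_2$. The uplink is memoryless, with finite input alphabets and a finite or Euclidean output $Y$. Let $\mu$ be the average of its output laws. Let $K(y|x)$ be the density with respect to $\mu$ for input $x=(x_1,x_2)$. Entropies of $Y$ are taken with respect to $\mu$. We write $x_1*x_2$ for the law $K(\cdot|x_1,x_2)$. The uplink is \emph{regular} if it has both of these properties:
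\begin{itemize}
\item \emph{Full support:} $\Lambda(y)\triangleq\max_xK(y|x)/\min_xK(y|x)$ satisfies $\int\Lambda^4d\mu<\infty$.
\item \emph{Cancellation:} $x_1*x_2$ is one-to-one in each argument.
\end{itemize}
For finite outputs, the first property says that all transition probabilities are positive. Every AWGN uplink with finite constellations is regular.

The downlink is any discrete memoryless broadcast channel $p(y_1,y_2|x_0)$. In a length-$n$ code, user $a$ sends a codeword $\bs X_a(W_a)$, the relay sends any function of its past outputs, and each user decodes from its own message and downlink outputs. Unlike in~\cite{ojk13}, the users do not adapt their inputs to the downlink. The capacity region consists of the limits of rates of codes whose average error probability vanishes as $n\to\infty$.

For an \emph{input pair} $P=(P_1,P_2)$ of independent input distributions, define
\[
\bs I(P)\triangleq\big(I(X_1;Y|X_2),\,I(X_2;Y|X_1)\big).
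\]
A \emph{full-rate pair} $\bs R=(R_1,R_2)$ is a coordinatewise maximal point of the convex hull of these vectors. If one $P$ maximizes both coordinates, the only full-rate pair consists of the two user-to-relay capacities. A downlink is \emph{matched} to $\bs R$ if $\bs R$ is maximal among the pairs $(I(X_0;Y_2),I(X_0;Y_1))$.

We say that $\bs R$ \emph{admits a coding function} if, for some uplink codes with rates tending to $\bs R$, the relay decodes with vanishing error a function $f(W_1,W_2)$ that is one-to-one in each argument. The function is \emph{$\F_p$-linear} if $f=\psi_1(W_1)+\psi_2(W_2)$, where the $\psi_a$ are one-to-one maps into a vector space over $\F_p$. The encoders are arbitrary in both cases.

\subsection{Results}

Call $P$ \emph{layered} if, for some primes $p_1,\dots,p_\ell$ with $\ell\ge0$, the support of each $P_a$ can be identified with a set $\mathcal V_a\times\F_{p_1}\times\dots\times\F_{p_\ell}$ so that, writing $X_a=(V_a,U_{a1},\dots,U_{a\ell})$:
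\begin{enumerate}
\item $(U_{a1},\dots,U_{a\ell})$ is uniform and independent of $V_a$;
\item $I(V_1;V_2|Y)=0$;
\item the output law depends only on $(v_1,v_2,z_1,\dots,z_\ell)$, where
\[
z_j=u_{1j}+u_{2j}+\kappa_j\big(v_1,v_2,(u_{1k},u_{2k})_{k<j}\big).
\]
\end{enumerate}
Condition 2) says that $V_1$ and $V_2$ do not interfere. The functions $\kappa_j$ are the \emph{carries}, and $P$ is \emph{carry-free} if it has such a labeling with all carries zero.

\begin{theorem}\label{t:lin}
Let the uplink be regular, $\bs R$ a full-rate pair, and $p$ a prime. Then $\bs R$ admits an $\F_p$-linear coding function if and only if it is a convex combination of points $\bs I(P)$, each $P$ being carry-free with all layers over $\F_p$.
\end{theorem}

\begin{theorem}\label{t:any}
Let the uplink be regular and $\bs R$ a full-rate pair. Suppose that $\bs R$ admits a coding function, or that it lies in the capacity region for some matched downlink. Then $\bs R$ is a convex combination of points $\bs I(P)$ with $P$ layered.

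Conversely, if these $P$ can be taken carry-free, then $\bs R$ admits a coding function and lies in the capacity region for every matched downlink.
\end{theorem}

\begin{corollary}\label{c:main}
For a regular uplink and a full-rate pair, the hypothesis of Theorem~\ref{t:any} is equivalent to its carry-free condition if
\begin{itemize}
\item[(a)] one user has at most three input letters, or
\item[(b)] the inputs lie in a vector space over a field, and the output law is a one-to-one function of $x_1+x_2$.
\end{itemize}
On an AWGN uplink with finite constellations, $P$ is carry-free exactly when its two supports lie in orthogonal affine subspaces. For almost every uplink on given finite alphabets with at least two outputs, $P$ is layered only if one user sends a constant.
\end{corollary}

We do not determine which carries are admissible on a given uplink. The next result shows that Theorem~\ref{t:any} cannot exclude carries, or restrict them to those of a group.

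\begin{theorem}\label{t:carry}
Let $d\ge1$, let $q>(2d+1)^2$ be a square prime power, and let $\kappa$ be a polynomial of degree at most $d$ over $\F_q$. For inputs $x_a=(u_a,u_a')\in\F_q^2$, put
\[
z=\big(u_1+u_2,\;u_1'+u_2'+\kappa(u_1,u_2)\big).
\]
There is an additive noise $N$ for which $Y=z+N$ is regular and its unique full-rate pair admits a coding function. For $q=81$ and $\kappa=u_1^2u_2$, no relabeling turns the table of $z$ into a group table.
\end{theorem}

Now consider $L$ users without feedback. Each nonempty proper subset $\mathcal I$ of them shares an independent message of rate $R_{\mathcal I}$, and everyone wants every message. Regularity is defined as before. Put $R_a^\Sigma=\sum_{\mathcal I\not\ni a}R_{\mathcal I}$ and $C=\max_{p(x_1,\dots,x_L)}I(X_1,\dots,X_L;Y)$. The region found in~\cite{ojk13} has the form
\begin{equation}\label{e:ojk}
R_a^\Sigma\le\min\{C,I(X_0;Y_a)\}\ \text{ for all }a,\text{ for some }p(x_0).
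\end{equation}

\begin{theorem}\label{t:multi}
Let an $L$-user uplink be regular. If \eqref{e:ojk} is the capacity region for every downlink, then any two users have, for some fixed inputs of the others, a layered $P$ with $\bs I(P)=(C,C)$. Conversely, if these $P$ can be taken carry-free, then \eqref{e:ojk} is the capacity region for every downlink.
\end{theorem}

Section~\ref{s:structure} derives the structure, and Section~\ref{s:proofs} proves Theorems~\ref{t:lin}, \ref{t:any}, and~\ref{t:multi}. Theorem~\ref{t:carry} is proved in the Appendix.

\section{The Structure Forced by Full-Rate Codes}\label{s:structure}

We assume the hypothesis of Theorem~\ref{t:any} and pass to subsequences freely. Write $\bs X=(\bs X_1,\bs X_2)$ and $\bs Z=\bs X_1*\bs X_2$, letter by letter. We write $A[t]$ for the letter of $\bs A$ at time $t$, and $A[S]$ for its letters in a set $S$. The index $i$ is uniform on $\{1,\dots,n\}$ and independent of everything else. All laws and entropies are conditional on $i$ and on any random index sets.

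We use $\doteq$ for equality up to $o(n)$, and $\law(A|F)$ for a conditional law. For random distributions, $\alpha\approx\beta$ means $\E\|\alpha-\beta\|_1\to0$.

\subsection{Sampling and Local Limits}

Let $S_m$ consist of $m$ fresh independent uniform indices. A vector $\bs A$ over a fixed finite alphabet is \emph{stable given $F$} if
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}I\big(A[i];A[S_{\lceil\epsilon n\rceil}]\,\big|\,F\big)=0.
\]
Letterwise functions of a stable vector are stable. For fixed $\tau>0$, a \emph{$\tau$-sample} is $S_m$ with $m$ uniform between $\lceil\tau n\rceil$ and $2\lceil\tau n\rceil$.

\begin{lemma}\label{l:pin}
(a) If $\bs A$ is stable given $F$ and $I(\bs A;E|F)\doteq0$, then $\law(A[i]|E,F)\approx\law(A[i]|F)$.

(b) For any $F$ and a fresh $\tau$-sample $S$, the vector $\bs A$ is stable given $(F,A[S])$.

(c) Along a subsequence, $\bs A$ is stable given $(F,A[S_m])$ for some $m=o(n)$. One $m$ serves finitely many $F$.
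\end{lemma}

\begin{IEEEproof}
(a) By the chain rule, $\sum_{m<\epsilon n}I(A[i];E|F,A[S_m])\le I(\bs A;E|F)$, so some term is $o(1)$. The quantity $I(A[i];E|F)$ is at most that term plus $I(A[i];A[S_m]|F)$. Let $\epsilon\to0$ and use Pinsker's inequality.

(b) The function $g_n(m)=H(A[i]|F,A[S_m])$ is bounded and nonincreasing. The average over $m$ of $g_n(m)-g_n(m+\lceil\epsilon n\rceil)$ telescopes to $O(\epsilon/\tau)$.

(c) Make $g_n(\lceil sn\rceil)$ converge to $g(s)$ for each rational $s>0$. Let $m/n\to0$ so slowly that $g_n(m)\to g(0+)$.
\end{IEEEproof}

A \emph{local variable} is a finite-alphabet letter at time $i$, or a conditional law of one. The joint law of finitely many local variables, given $i$ and the index sets, is a random element $Q_n$ of a compact space. Along a subsequence it converges in distribution to a random law $Q$. A statement holds \emph{locally} if it holds under $Q$ for almost every $Q$. In such statements we drop ``$[i]$''.

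If $\varphi$ is continuous and $\E|\varphi(Q_n)|\to0$, then $\varphi(Q)=0$ almost surely. Hence independence survives in the limit, and each relation $\approx$ becomes an equality. Likewise, if $\alpha\approx\law(A[i]|F)$, then locally $A$ has law $\alpha$ given any list of local variables that are functions of $F$ and include $\alpha$.

\subsection{Some Properties of Full-Rate Codes}

\begin{proposition}\label{p:full}
There is a finite-valued function $M$ of $\bs Y$ with
\begin{equation}\label{e:M}
H(M|\bs X)\doteq H(\bs X_1|M,\bs X_2)\doteq H(\bs X_2|M,\bs X_1)\doteq0.
\end{equation}
Also $H(\bs X_a)\doteq nR_a$ and, uniformly over sets $B$,
\begin{equation}\label{e:iid}
H(Y[B]\,|\,\bs X_a,Y[B^c])\doteq\sum_{t\in B}H(Y[t]\,|\,X_a[t]).
\end{equation}
\end{proposition}

\begin{IEEEproof}
For a coding function, let $M$ be the relay's estimate. Fano's inequality gives \eqref{e:M} with messages in place of codewords.

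For a matched downlink, let $X_0$ have the time-averaged law of the relay's input. Then
\[
nR_1\le nI(X_0;Y_2)-I(\bs X_0;\bs Y_2|W_1,W_2)+o(n),
\]
and symmetrically for $R_2$. Maximality forces $I(\bs X_0;\bs Y_a|W_1,W_2)\doteq0$. Let $M_a$ list the laws $p(y_a|X_0[t])$. By the chain rule and Pinsker's inequality, these laws can be guessed from $(W_1,W_2,\bs Y_a)$ with $o(n)$ expected errors. So
\[
H(M_a|W_1,W_2)\doteq I(M_a;\bs Y_a|W_1,W_2)\doteq0.
\]
As $\bs Y_a$ can be simulated from $M_a$, the choice $M=(M_1,M_2)$ again gives \eqref{e:M} for messages.

In both cases $W_a$ affects $M$ only through $\bs X_a$. This gives \eqref{e:M} and $H(\bs X_a)\doteq nR_a$. Next,
\[
nR_1\doteq I(\bs X_1;\bs Y|\bs X_2)\le\textstyle\sum_tI(X_1[t];Y[t]|X_2[t]),
\]
and symmetrically. Since $\bs R$ is a full-rate pair, both inequalities are tight up to $o(n)$. This is \eqref{e:iid} for $B=\{1,\dots,n\}$. The chain rule and subadditivity on $B^c$ give it for every $B$.
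\end{IEEEproof}

\begin{proposition}\label{p:local}
Uniformly over sets $B$, we have $H(X_2[B]\,|\,X_1[B],\bs Y)\doteq0$, and likewise with the users exchanged.
\end{proposition}

\begin{IEEEproof}
Put $F=(X_1[B],Y[B^c])$. Since $M$ is a function of $\bs Y$, \eqref{e:M} and \eqref{e:iid} give
\begin{multline*}
I(Y[B];\bs X|F,M)\\
\le I(Y[B];\bs X_1|F)+H(\bs X_2|\bs X_1,M)\doteq0.
\end{multline*}
Also $I(Y[B];M|\bs X,Y[B^c])\le H(M|\bs X)\doteq0$.

Let $F_t$ consist of $F$, $M$, and the outputs in $B$ before time $t$. Expand both informations by the chain rule. The first is the sum of the divergences of $\law(Y[t]|\bs X,F_t)$ from $\law(Y[t]|F_t)$. The second is the sum of its divergences from $Z[t]$. By Pinsker's inequality, the $Z[t]$ with $t\in B$ can be guessed from the $F_t$ with $o(n)$ expected errors. Each $F_t$ is a function of $(X_1[B],\bs Y)$, so cancellation and Fano's inequality finish the proof.
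\end{IEEEproof}

\subsection{The Relay Can Remove All the Noise}

The next lemma says that, after sampling, the \emph{support} of a posterior essentially does not depend on the noise.

\begin{lemma}\label{l:supp}
Send any vector $\bs A$ through a memoryless channel whose output laws at each time are mixtures of those of the uplink. Let $\bs Y'$ be the output, $S$ a $\tau$-sample, and $\pi=\Pr\{A[i]=a\,|\,\bs Y',A[S]\}$. For $0<\eta\le1/4$,
\[
\E\,\mathrm{Var}(\pi^\eta|\bs A)=O(\eta/\tau),
\]
with a constant that depends only on the uplink.
\end{lemma}

\begin{IEEEproof}
Fix $t$, and write $\pi(y)$ for the value of $\pi$ when $Y'[t]=y$. Fix $y$ and $y'$, and put $b=\Lambda(y)\Lambda(y')$. Let $\nu$ and $\nu'$ be the corresponding posteriors of $A[t]$, so that $\nu'/b\le\nu\le b\nu'$. We may assume $\pi(y')>0$, since otherwise $\pi(y)=0$ too.

Revealing $A[t]$ multiplies $\pi(y')$ by a factor $v=v(A[t])$. We have $\E_{\nu'}v=1$ and $\E_\nu v=\pi(y)/\pi(y')$. This ratio is at least $1/b$ and is within $b\,\E_{\nu'}|v-1|$ of 1. Hence
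\[
\big(\pi(y)^\eta-\pi(y')^\eta\big)^2\le\eta^2b^4\pi(y')^{2\eta}\big(\E_{\nu'}|v-1|\big)^2.
\]
The Cauchy--Schwarz inequality and $v^{2\eta}\le1+4\eta(\sqrt v-1)$ give
\[
\big(\E_{\nu'}|v-1|\big)^2\le4\E_{\nu'}(\sqrt v-1)^2\le\tfrac2\eta\big(1-\E_{\nu'}v^{2\eta}\big).
\]
Put $\Delta_t(y')=\pi(y')^{2\eta}(1-\E_{\nu'}v^{2\eta})$. Averaging over $y$ shows that the variance of $\pi^\eta$ over $Y'[t]$ alone is $O(\eta)\Lambda(y')^4\Delta_t(y')$, for every $y'$. Divide by $\Lambda(y')^4$ and average over $y'$, using $\E\Lambda^{-4}\ge1/\E\Lambda^4$. This bounds that variance by $O(\eta)$ times the mean of $\Delta_t(Y'[t])$.

The Efron--Stein inequality~\cite[Thm.~3.1]{blm13} bounds the total variance by the sum of these one-coordinate variances. With $\pi_m$ denoting $\pi$ for $S=S_m$, we obtain
\[
O(\eta)\textstyle\sum_t\E\Delta_t=O(\eta)\,n\big(\E\pi_m^{2\eta}-\E\pi_{m+1}^{2\eta}\big).
\]
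The average over $m$ telescopes to $O(\eta/\tau)$.
\end{IEEEproof}

\begin{proposition}\label{p:denoise}
There are functions $\Sigma_a$ of $\bs X_a$ such that
\[
H(\bs Z,\Sigma_1,\Sigma_2|\bs Y)\doteq0,\qquad I(\bs X_a;\bs Y|\Sigma_a)\doteq0.
\]
\end{proposition}

\begin{IEEEproof}
Let $P_a$ be the law of $X_a[i]$, and $K_a(y|x_a)$ the channel from $X_a[i]$ to $Y[i]$. Take a $\tau$-sample $S$ and let $\Pi=\law(X[i]\,|\,\bs Y,X[S])$, with marginals $\Pi_1$ and $\Pi_2$.

\emph{1) The support of $\Pi$ is a matching.} We have
\begin{multline*}
(m+1)H(X_2[i]\,|\,X_1[i],\bs Y,X[S_m])\\
\le H(X_2[S_{m+1}]\,|\,X_1[S_{m+1}],\bs Y)\doteq0
\end{multline*}
by Proposition~\ref{p:local}, and symmetrically. So, locally, each coordinate determines the other on the support of $\Pi$.

\emph{2) Three likelihood ratios agree.} Let $B$ contain each index independently, with a probability that vanishes slowly. By \eqref{e:iid}, $\sum_{t\in B}I(Y[t];\bs X_a,Y[B^c]\,|\,X_a[t])\doteq0$. Dividing by $\E|B|$ gives
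\begin{equation}\label{e:ext}
I\big(Y[i];\bs X_a,Y[(B\cup\{i\})^c]\,\big|\,X_a[i]\big)\to0.
\end{equation}
Define
\begin{align*}
T&=\law\big(X[i]\,\big|\,Y[\{i\}^c],X[S]\big),\\
T_a&=\law\big(X_a[i]\,\big|\,Y[(B\cup\{i\})^c],X_a[S]\big).
\end{align*}
Let $T^y\propto TK(y|\cdot)$ and $T_a^y\propto T_aK_a(y|\cdot)$ be their normalized updates. Then $\Pi=T^{Y[i]}$.

Given $(Y[B^c],X_a[S])$, the pair $(Y[B],X[S])$ carries $o(n)$ bits about $\bs X_a$. This follows from $H(X[B])\doteq0$ and Proposition~\ref{p:local}. So Lemma~\ref{l:pin} and \eqref{e:ext} give
\[
\Pi_a\approx\law(X_a[i]\,|\,Y[B^c],X_a[S])\approx T_a^{Y[i]}.
\]
Given $(T,T_a)$, the density of $Y[i]$ is at least $1/\Lambda$. Hence, locally, the $a$th marginal of $T^y$ equals $T_a^y$ for almost every $y$. Also $T$ and $\Pi$ have the same support locally, as they differ by a factor of at most $\Lambda(Y[i])$. By step 1, for any $x,x'$ in this support, the ratios
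\begin{equation}\label{e:ratios}
\frac{K(y|x')}{K(y|x)},\qquad\frac{K_1(y|x_1')}{K_1(y|x_1)},\qquad\frac{K_2(y|x_2')}{K_2(y|x_2)}
\end{equation}
are proportional as functions of $y$.

\emph{3) The support of $\Pi_1$ ignores user 2.} Let $\bs Y'$ be the output when $\bs X_2$ is replaced by independent letters with the same marginals. Given $\bs X_1$, its law is a product, and by \eqref{e:iid} the divergence of $\bs Y$ from it is $o(n)$ on average. Marton's inequality~\cite{mar86} couples a law at divergence $D$ nats from a product law to it, with expected Hamming distance at most $\sqrt{nD/2}$. We apply it to quantized outputs $\bar{\bs Y}$ and $\bar{\bs Y}'$.

Refine the quantizer so slowly that $H(\bar{\bs Y}|\bar{\bs Y}')\doteq H(\bar{\bs Y}'|\bar{\bs Y})\doteq0$. Quantizing loses at most $n\max_{p(x)}I(X;Y|\bar Y)$ bits about the inputs, which is $o(n)$ by Dini's theorem. So each step along the list $\bs Y$, $\bar{\bs Y}$, $(\bar{\bs Y},\bar{\bs Y}')$, $\bar{\bs Y}'$, $\bs Y'$ adds or removes $o(n)$ bits about $\bs X_1$. Lemma~\ref{l:pin} gives $\Pi_1\approx\law(X_1[i]\,|\,\bs Y',X_1[S])$.

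By Lemma~\ref{l:supp}, $\Pi_1(x_1')^\eta$ is therefore within $O(\sqrt{\eta/\tau})+o(1)$ in mean of a function of $\bs X_1$. As $\bs X_1$ and $\bs X_2$ are independent, the covariance under $Q$ of $1\{X_1=x_1\}\Pi_1(x_1')^\eta$ and $1\{X_2=x_2\}$ has mean absolute value $O(\sqrt{\eta/\tau})$. Let $\eta\to0$. Locally, the event $\{X_1=x_1,\ \Pi_1(x_1')>0\}$ is independent of $X_2$.

\emph{4) The ratios equal 1.} Suppose that this event has positive probability, and let $\phi$ be the middle ratio in \eqref{e:ratios}. By steps 2 and 3, for \emph{every} $x_2$ in the support of $P_2$ there is an $x_2'$ in that support with $K_2(\cdot|x_2')\propto\phi K_2(\cdot|x_2)$. Iterating $x_2\mapsto x_2'$ leads to a cycle, so a power of $\phi$ is constant. Thus all three ratios are constant, and so equal 1. Locally, the laws $K(\cdot|x)$, $K_1(\cdot|x_1)$, and $K_2(\cdot|x_2)$ are constant on the support of $\Pi$.

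This holds for every $\tau$ and every local limit. So there are $\tau_n,\epsilon_n\to0$ for which a draw from $\Pi$ reproduces these three laws of $X[i]$ to within $\epsilon_n$ in total variation, with probability tending to 1.

At each time, join two letters of user $a$ if their laws $K_a$ are within $\epsilon_n$. Let $\Sigma_a$ list the connected components that contain the letters of $\bs X_a$. Fano's inequality and $H(X[S])\doteq0$ give the first claim. The components have diameter $O(\epsilon_n)$, so $H(\bs Y|\Sigma_a)\le\sum_tH(Y[t]|X_a[t])+o(n)$. With \eqref{e:iid}, this gives the second claim.
\end{IEEEproof}

\subsection{The Inputs Split into Latin Squares}

Put $\Sigma=(\Sigma_1,\Sigma_2)$. Proposition~\ref{p:denoise} implies
\begin{equation}\label{e:pair}
I(\bs X_1;\bs Z|\Sigma)\doteq I(\bs X_2;\bs Z|\Sigma)\doteq0.
\end{equation}
By Lemma~\ref{l:pin}(c), we can reveal $o(n)$ letters of $\bs X$ so that $\bs X$ becomes stable, both with and without $\Sigma$. From now on everything, including $Q_n$, is conditional on these letters as well. The users remain independent, and the relations $\doteq$ persist. We let $P=(P_1,P_2)$ denote the conditional laws of $X_1[i]$ and $X_2[i]$.

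Call $S$ \emph{good} if it is empty, is $\{1,\dots,n\}$, or is a union of finitely many independent $\tau$-samples. For good $S$, define
\begin{align*}
\alpha_S&=\law(X_1[i]\,|\,\Sigma_1,X_1[S]),\\
\beta_S&=\law(X_2[i]\,|\,\Sigma_2,X_2[S]),\\
\gamma_S&=\law(Z[i]\,|\,\Sigma,Z[S]).
\end{align*}
Each of the three vectors is stable under the conditioning shown. So is $\bs X_1$ given $X_1[S]$ alone.

\begin{proposition}\label{p:latin}
Locally, the following hold for good $S$.

(a) The supports of $P_1$ and $P_2$ are partitioned into \emph{$S$-blocks} of one size, on each of which $P_a$ is constant. The operation $*$ is a Latin square on every product $A\times B$ of blocks. The laws $\alpha_S$ and $\beta_S$ are uniform on the blocks of $X_1$ and $X_2$. Enlarging $S$ refines the blocks.

(b) Let $V_a$ be the $\emptyset$-block of $X_a$. For each $(v_1,v_2)$, the sets $A*B$ formed from $S$-blocks $A\subseteq v_1$ and $B\subseteq v_2$ partition $v_1*v_2$. The law $\gamma_S$ is uniform on the part that contains $Z$.

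(c) $I(V_1;V_2|Y)=0$.

Moreover, the limiting input pair satisfies $\E\,\bs I(P)=\bs R$.
\end{proposition}

\begin{IEEEproof}
(a) By \eqref{e:pair} and Lemma~\ref{l:pin}(a), revealing $\bs X_1$ or $\bs X_2$ leaves $\gamma_S$ unchanged in the limit. So, locally,
\[
\gamma_S=X_1*\beta_S=\alpha_S*X_2,
\]
where $x_1*\beta$ is the image of $\beta$ under $x_2\mapsto x_1*x_2$. Let $A$ and $B$ be the supports of $\alpha_S$ and $\beta_S$. Given $(\alpha_S,\beta_S)$, the letters are independent with these laws. Hence $x_1*\beta_S=\alpha_S*x_2$ on $A\times B$.

Evaluating at $x_1*x_2$ gives $\beta_S(x_2)=\alpha_S(x_1)$. So both laws are uniform, $|A|=|B|$, and $x_1*B=A*x_2=A*B$. Since $A$ and $B$ are independent, this holds for every pair of their possible values. If two values $A,A'$ share a letter, then $A*x_2=A'*x_2$, so $A=A'$. Finally, $P_1$ is the mean of $\alpha_S$, and more conditioning can only shrink a support. The same applies to user 2.

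(b) Similarly $\law(X_1[i]|\Sigma,\bs Z)\approx\alpha_\emptyset$. So, given $(\gamma_S,V_1,V_2)$, the letter $X_1$ is uniform on $V_1$. Fix $x_1\in v_1$. Every set $A*B$ then has the form $x_1*B'$ for an $S$-block $B'$. Such sets are equal or disjoint, by cancellation.

(c) As $\Sigma_1$ and $\Sigma_2$ are independent and decodable,
\begin{align*}
0&\doteq I(\Sigma_1;\Sigma_2|\bs Y)\\
&=H(\bs Y|\Sigma_1)+H(\bs Y|\Sigma_2)-H(\bs Y)-H(\bs Y|\Sigma).
\end{align*}
Bound the first two terms from below by \eqref{e:iid}, and the last two entropies from above by subadditivity. In the limit,
\[
\E\big[H(Y|X_1)+H(Y|X_2)-H(Y)-H(Y|V_1,V_2)\big]\le0.
\]
By (a), $H(Y|X_a)=H(Y|V_a)$, so the bracket is $I(V_1;V_2|Y)$. The final claim follows from \eqref{e:iid} and $nR_1\doteq I(\bs X_1;\bs Y|\bs X_2)$, with its counterpart for $R_2$.
\end{IEEEproof}

We call the letters in the two supports \emph{rows} and \emph{columns}. We call the elements of $v_1*v_2$ \emph{symbols}, and treat them as distinct for distinct $(v_1,v_2)$. The parts in (b) are the $S$-blocks of symbols. Within each $(v_1,v_2)$, the operation $*$ induces a Latin square on $S$-blocks.

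\subsection{Each Layer Is an Abelian Group}

We treat two cases together.
\begin{itemize}
\item \emph{General case:} $S$ is good, $S'$ is a fresh $\tau$-sample, and $S^+=S\cup S'$.
\item \emph{Linear case:} the coding function is $\F_p$-linear, $S=S'=\emptyset$, and $S^+=\{1,\dots,n\}$.
\end{itemize}
Write $\sim$ for ``in the same $S$-block'' and $\equiv$ for ``in the same $S^+$-block''. Let $P_{\min}$ be the least positive value of $P_1(x_1)P_2(x_2)$. Call $S'$ \emph{light} if
\begin{multline}\label{e:light}
\E_Q\big\|\law(X_1[i]|X_1[S'])-P_1\big\|_1\\
+\E_Q\|\gamma_{S'}-\gamma_\emptyset\|_1<P_{\min}.
\end{multline}
In that case, $\law(X_1[i]|X_1[S'])$ charges every row with positive probability. Also, for each $(v_1,v_2)$, the law $\gamma_{S'}$ charges all of $v_1*v_2$ with positive probability. The empty set is always light.

In the linear case the messages are decodable from the codewords. So we may regard $\psi_a$ as a one-to-one function of $\bs X_a$, at a vanishing cost in error probability. Since $\bs Y$ depends on $\bs X$ only through $\bs Z$, some map $\psi$ satisfies
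\begin{equation}\label{e:psi}
\psi(\bs Z)=\psi_1(\bs X_1)+\psi_2(\bs X_2)
\end{equation}
with probability tending to 1. Thus $H(\bs Z|\psi(\bs Z),\bs X_1)\doteq0$, and \eqref{e:pair} gives $H(\bs Z|\psi(\bs Z),\Sigma)\doteq0$.

\begin{proposition}\label{p:closure}
Locally, if $S'$ is light, the following hold.

(a) Let $r\sim r'$ and $\hat r\sim\hat r'$ be rows, and $c\sim c'$ columns, with $r*c=r'*c'$ and $\hat r*c=\hat r'*c'$. Then the $S^+$-block of $\hat r'$ depends only on $(r,r',\hat r)$.

(b) Within one pair $(v_1,v_2)$, take rows $r\sim r'$ and columns $d\sim d'$. Define permutations of the symbols by $\lambda_{rr'}(r*c)=r'*c$ and $\rho_{dd'}(e*d)=e*d'$. If $\lambda_{rr'}z=\rho_{dd'}z$ for one $z$, then $\lambda_{rr'}\hat z\equiv\rho_{dd'}\hat z$ for all $\hat z$.
\end{proposition}

\begin{IEEEproof}
To \emph{redraw} a tuple given $F$ is to take a fresh copy from its conditional law. By \eqref{e:pair} and cancellation,
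\[
h_S\triangleq H(\bs Z|\Sigma,Z[S])\doteq H(\bs X_a|\Sigma_a,X_a[S]),\quad a=1,2.
\]
We use the following counting rule. Suppose that each vector in a list is stable given a \emph{tag}, which is a function of its predecessors. Suppose also that the joint entropy equals, up to $o(n)$, the sum of the entropies given the tags. By Lemma~\ref{l:pin}(a), the law of each $i$th letter given the preceding vectors is then $\approx$ its law given the tag. We may also condition on anything that the preceding vectors determine up to $o(n)$ bits.

(a) Put $(\bs r,\bs c)=\bs X$, and redraw it given $(\Sigma,\bs Z,X_1[S])$ to get $(\bs r',\bs c')$. By \eqref{e:pair}, these four vectors have entropy $\doteq H(\bs X_1)+H(\bs X_2)+h_S$. They are determined by $\bs r$ and $\Theta=(\bs c,\bs c')$, and $H(\Theta)\le H(\bs X_2)+h_S+o(n)$. So $I(\bs r;\Theta)\doteq0$.

Redraw $(\bs r,\bs r')$ given $(\Theta,r[S'])$ to get $(\hat{\bs r},\hat{\bs r}')$. This adds entropy $\doteq H(\bs X_1|X_1[S'])$. Everything is determined by the list $\bs r,\bs r',\hat{\bs r},\bs c$. So the counting rule applies, with tag $(\Sigma_1,r[S])$ for $\bs r'$, tag $r[S']$ for $\hat{\bs r}$, and empty tags for the others.

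Now $\hat{\bs r}'$ has the same value of $\Sigma_1$ as $\hat{\bs r}$ and agrees with it on $S$. On $S'$ it agrees with $\bs r'$, by cancellation. So in the general case the first three vectors determine the law $\alpha_{S^+}$ attached to $\hat{\bs r}'$. In the linear case they determine $\hat{\bs r}'$ itself with high probability, since \eqref{e:psi} gives
\[
\psi_1(\hat{\bs r}')-\psi_1(\hat{\bs r})=\psi_2(\bs c)-\psi_2(\bs c')=\psi_1(\bs r')-\psi_1(\bs r).
\]
Hence, locally, $c$ has law $P_2$ and is independent of $(r,r',\hat r)$ together with the $S^+$-block of $\hat r'$. That block is a function of $(r,r',\hat r,c)$, so it cannot depend on $c$. By the counting rule and lightness, every triple $(r,r',\hat r)$ with $r\sim r'$ has positive probability.

(b) Work given $\Sigma$, and put $h=h_\emptyset$. Start from $(\bs r,\bs c)=\bs X$ and make three redraws:
\begin{itemize}
\item redraw $\bs r$ given $r[S]$, to get $\bs r'$;
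\item redraw $(\bs r',\bs c)$ given $\bs r'*\bs c$, to get $(\bs e,\bs d)$;
\item redraw $\bs d$ given $d[S]$, to get $\bs d'$.
\end{itemize}
Each of $(\bs r',\bs c)$, $(\bs e,\bs d)$, and $(\bs e,\bs d')$ has the law of $\bs X$. Put $\bs z=\bs r*\bs c$ and $\bs z'=\bs e*\bs d'$. Letter by letter, $z'=\rho_{dd'}\lambda_{rr'}z$, and $z'[S]=z[S]$.

The total entropy is $\doteq3h+2h_S$. Everything is determined by $\bs z$ and $\Theta=(\bs r,\bs r',\bs d,\bs d')$, and $H(\Theta)\le2h+2h_S+o(n)$. So $I(\bs z;\Theta)\doteq0$. Redraw the whole tuple given $(\Theta,z[S'])$ to get $\hat{\bs z}$ and $\hat{\bs z}'$. This adds entropy $\doteq h_{S'}$.

The list $\bs z,\bs z',\hat{\bs z},\bs r,\bs r',\bs d$ determines everything. Tag $\bs z'$ by $z[S]$, $\hat{\bs z}$ by $z[S']$, and $\bs r'$ by $r[S]$. The six conditional entropies are then $h,h_S,h_{S'},h,h_S,h$, up to $o(n)$. So the counting rule applies.

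The vector $\hat{\bs z}'$ agrees with $\hat{\bs z}$ on $S$ and with $\bs z'$ on $S'$. In the general case, the first three vectors therefore determine its law $\gamma_{S^+}$. In the linear case, $\psi(\hat{\bs z}')-\psi(\hat{\bs z})$ and $\psi(\bs z')-\psi(\bs z)$ equal the same function of $\Theta$ with high probability. So the first three vectors determine $\hat{\bs z}'$ up to $o(n)$ bits.

Locally, fix $(v_1,v_2)$, the triple $(z,z',\hat z)$, and the $S^+$-block of $\hat z'$. Every $(r,r',d)$ with $r\sim r'$ then still has positive probability. By lightness, so does every $(z,z',\hat z)$ with $z\sim z'$. Take $z'=\lambda_{rr'}z=\rho_{dd'}z$. The choices $(r,r',d)$ and $(r,r,d)$ give $\hat z'=\lambda_{rr'}\hat z$ and $\hat z'=\rho_{dd'}\hat z$ respectively, so these lie in one $S^+$-block.
\end{IEEEproof}

\begin{proposition}\label{p:group}
If Proposition~\ref{p:closure}(a) and (b) hold, one finite abelian group $G$ labels the $S^+$-blocks inside every $S$-block of rows, columns, and symbols. The label of $A*B$ is the sum of the labels of $A$ and $B$, plus a term that depends only on their $S$-blocks.
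\end{proposition}

\begin{IEEEproof}
Pass to the Latin squares induced on $S^+$-blocks. Both properties persist, with $\equiv$ now meaning equality.

Fix $(v_1,v_2)$ and symbols $z\sim z'$. For each $r$, exactly one $r'$ has $\lambda_{rr'}z=z'$. For each $d$, exactly one $d'$ has $\rho_{dd'}z=z'$. By (b), all these maps coincide. So the maps $\lambda$ and $\rho$ form a single set $G$, which has exactly one element taking $z$ to $z'$. It is a group, because $\lambda_{r'r''}\lambda_{rr'}=\lambda_{rr''}$.

Put $gr=r'$ if $\lambda_{rr'}=g$, and $gd=d'$ if $\rho_{dd'}=g$. These actions are simply transitive on $S$-blocks, and
\[
(gr)*d=g(r*d)=r*(gd).
\]
Expanding $(gr)*(g'd)$ in the two possible orders shows that $G$ is abelian.

To compare different $(v_1,v_2)$, let $\mathcal G$ be the group of pairs $(\sigma_1,\sigma_2)$ of permutations of all rows and all columns that preserve each $S$-block and satisfy $\sigma_1r*\sigma_2c=r*c$. Given $r\sim r'$, the maps $\hat r\mapsto\hat r'$ and $c\mapsto c'$ of (a) form an element of $\mathcal G$ that takes $r$ to $r'$. By cancellation, a pair that satisfies this identity everywhere, or only on $v_1\times v_2$, is determined there by the image of one row. So restriction maps $\mathcal G$ isomorphically onto $\{(g,g^{-1}):g\in G\}$ for every $(v_1,v_2)$. One group, with fixed actions on rows and columns, therefore serves all $(v_1,v_2)$. Choosing an origin in each $S$-block gives the labels.
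\end{IEEEproof}

\section{Proofs of Theorems~\ref{t:lin}, \ref{t:any}, and~\ref{t:multi}}\label{s:proofs}

\subsection{The Converse}

Fix a subsequence along which the law of $P$ converges. The mean of a bounded random vector lies in the convex hull of any set that contains it almost surely. Since $\E\,\bs I(P)=\bs R$, it suffices to show that $P$ almost surely has the required form.

\subsubsection{Arbitrary functions (Theorem~\ref{t:any})}
Take independent $\tau$-samples $S'_1,\dots,S'_N$, and let $S^{(k)}$ be the union of the first $k$.

By full support, $\epsilon_0=\int\min_xK(y|x)\,d\mu>0$. So $\bs Y$ can be simulated from a copy of $\bs X$ with letters erased independently with probability $\epsilon_0$. If $e^{-N\tau}<\epsilon_0$, we can couple $S^{(N)}$ to contain the unerased indices with high probability. Then \eqref{e:M} and the independence of the users give $H(\bs X_1|X_1[S^{(N)}])\doteq0$. By Lemma~\ref{l:pin}(a), the $S^{(N)}$-blocks are singletons.

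Suppose that all $N$ samples are light. Apply Proposition~\ref{p:group} to each step from $S^{(k-1)}$ to $S^{(k)}$. With Proposition~\ref{p:latin}, this gives conditions 1)--3), with abelian groups in place of prime fields. In digits along a composition series, addition in a finite abelian group is prime-field addition with carries from earlier digits. So $P$ is layered.

It remains to show that the samples can all be light. Let $D_k$ be the left side of \eqref{e:light} for $S'_k$. By stability, $\E D_k\le\epsilon(\tau)$ in the limit, where $\epsilon(\tau)\to0$ as $\tau\to0$. Before the limit, the $D_k$ are independent and identically distributed given $i$ and the revealed letters. Fix $\delta>0$, and let $\zeta$ be the corresponding conditional mean of $(\delta-D_1)^+$. In a joint limit,
\[
\E\Big[\textstyle\prod_k(\delta-D_k)^+\,\Big|\,P,\zeta\Big]=\zeta^N.
\]
If $P$ is not layered and $P_{\min}\ge\delta$, the product vanishes, so $\zeta=0$. As $\zeta\le\delta$ and $\E\zeta\ge\delta-\epsilon(\tau)$, this has probability at most $\epsilon(\tau)/\delta$. The law of $P$ does not depend on $\tau$. Let $\tau\to0$ and then $\delta\to0$.

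\subsubsection{Linear functions (Theorem~\ref{t:lin})}
The linear case of Proposition~\ref{p:group} gives, almost surely, an abelian group $G$ and uniform labels $u_a(X_a)\in G$. Given $(V_1,V_2)$, the symbol $Z$ and the sum $u_1(X_1)+u_2(X_2)$ determine each other. We need only show that $pG=0$.

Extend the labels arbitrarily to the whole alphabets. There are finitely many triples $(G,u_1,u_2)$. Suppose that one with $pG\ne0$ occurs with positive probability. Let $J$ be the set of times $t$ at which
\begin{multline*}
H\big(u_1(X_1[t])+u_2(X_2[t])\,\big|\,Z[t],\Sigma\big)\\
+\log|G|-H\big(u_2(X_2[t])\,\big|\,\Sigma\big)\le\epsilon_n,
\end{multline*}
for the given values of the revealed letters. If $\epsilon_n\to0$ slowly enough, $\E|J|/n$ stays bounded away from zero.

Put $\bs U_a=(u_a(X_a[t]))_{t\in J}$ and $\Gamma_a=(\bs U_a,\psi_a(\bs X_a))$. By \eqref{e:psi} and the choice of $J$,
\[
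H(\Gamma_1+\Gamma_2|\Sigma)\le H(\bs Z|\Sigma)+o(n)\doteq H(\Gamma_a|\Sigma).
\]
For independent, finitely supported variables in an abelian group, \cite[Lemma~A.3]{ggmt24} gives
\begin{multline*}
H(\Gamma_1+p\Gamma_2)-H(\Gamma_1)\\
\le C_p\big[2H(\Gamma_1+\Gamma_2)-H(\Gamma_1)-H(\Gamma_2)\big],
\end{multline*}
where $C_p$ depends only on $p$. We apply this given $\Sigma$.

The variable $\Gamma_1+p\Gamma_2=(\bs U_1+p\bs U_2,\psi_1(\bs X_1))$ determines both $\bs X_1$ and $p\bs U_2$. So $H(p\bs U_2|\Sigma)\doteq0$. By Lemma~\ref{l:pin}(a), revealing $p\bs U_2$ does not change $\beta_\emptyset$ in the limit. But for $i\in J$ it fixes $pu_2(X_2[i])$, which is nearly uniform on $pG$ under $\beta_\emptyset$. This is a contradiction.

\subsubsection{Many users (Theorem~\ref{t:multi})}
Give all users the same downlink, of capacity $C$. By \eqref{e:ojk}, any two users can exchange private messages at rates tending to $(C,C)$. Fix the other messages at values that keep the error small. The other users then send fixed sequences.

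The two users thus see, at each time, a prescribed member of a finite list of regular uplinks. The proof of Theorem~\ref{t:any} is unchanged if the name of that member is recorded with $Q_n$ and $P$. Each coordinate of $\bs I(P)$ is at most $C$. So $(C,C)$ is a full-rate pair, and almost every $P$ is layered with $\bs I(P)=(C,C)$.

\subsection{Achievability}

\subsubsection{The relay decodes the function}
Let $P$ be carry-free. User $a$ sends one part of its message on $V_a$, using a random code of rate just below $I(V_a;Y)$. On layer $j$, both users employ the same random linear code over $\F_{p_j}$, with independent uniform dithers. Its rate is just below $I(Z_j;Y|V_1,V_2,Z_1,\dots,Z_{j-1})$.

The relay decodes the two $V$-codewords, and then the sums $Z_1,\dots,Z_\ell$ in order. Each step is a point-to-point problem with pairwise independent codewords, so it is reliable~\cite{ng07,okj10}. User 1's total rate approaches
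\[
I(V_1;Y)+I(Z_1,\dots,Z_\ell;Y|V_1,V_2)=I(X_1;Y|X_2).
\]
Here condition 2) gives $I(V_1;Y)=I(V_1;Y|V_2)$, and $(U_{2j})_j$ is independent of $(V_1,V_2,(Z_j)_j,Y)$. The same holds for user 2.

The decoded function is one-to-one in each message. It is $\F_p$-linear if every $p_j=p$. Time sharing preserves both properties.

\subsubsection{The users decode the function}
The relay assigns a random downlink codeword to each value of the function. Each user searches only among the values that are consistent with its own messages. As shown in~\cite{ojk13}, this succeeds when the total rate that user $a$ lacks is below $I(X_0;Y_a)$. Overlapping the uplink and downlink phases of successive blocks, and letting the rates tend to $\bs R$, completes Theorems~\ref{t:lin} and~\ref{t:any}.

\subsubsection{Shared messages}
The cut-set bound gives the necessity of \eqref{e:ojk}. For achievability, shrink a tuple in \eqref{e:ojk} slightly, and suppose that $R_1^\Sigma$ is the largest sum rate. We keep the block layout of~\cite{ojk13}, but use hashing in place of its shuffling algorithm.

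Let $\Omega$ be the collection of messages known to user 1. For each $\mathcal I\not\ni1$, use a block of length $n(R_{\mathcal I}+2\epsilon)/C$. These blocks fit into $n$ uses if $\epsilon$ is small. In block $\mathcal I$, one member of $\mathcal I$ sends $W_{\mathcal I}$, and user 1 sends an independent random hash of $\Omega$ with $n(R_{\mathcal I}+\epsilon)$ bits. The others send their fixed inputs. The relay decodes a coding function in each block and broadcasts them all as above.

User 1 recovers every message directly. User $a\ne1$ recovers the hashes of the blocks $\mathcal I\ni a$. Their total rate exceeds that of the part of $\Omega$ unknown to it, because
\[
\sum_{\mathcal I\ni a,\ \mathcal I\not\ni1}R_{\mathcal I}-\sum_{\mathcal I\ni1,\ \mathcal I\not\ni a}R_{\mathcal I}=R_1^\Sigma-R_a^\Sigma\ge0.
\]
So it finds $\Omega$ with high probability, and then the remaining messages. This completes Theorem~\ref{t:multi}.

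\subsection{Proof of Corollary~\ref{c:main}}

In case (a) there is at most one layer. Its carry depends only on $(v_1,v_2)$ and can be dropped.

In case (b), let $A$ and $B$ be the sets of letters with given values of $V_1$ and $V_2$. Then $|A+B|=|A|=|B|$, so all these sets are cosets of one finite subgroup. That subgroup is trivial in characteristic zero, and is a vector space over $\F_p$ in characteristic $p$. It provides carry-free labels.

For AWGN, the subgroup is trivial. Condition 2) then holds exactly when $e^{-\langle x_1,x_2\rangle/\sigma^2}$ factorizes on the supports, where $\sigma^2$ is the noise variance. This means $\langle x_1-x_1',x_2-x_2'\rangle=0$ there.

For almost every finite uplink, all output laws are distinct, so $\ell=0$. Also no $2\times2$ minor of $K(y|\cdot,\cdot)$ vanishes, so condition 2) forces one input to be constant.

\section{Conclusions}

For full-support cancellative uplinks with finite inputs and no feedback, we have determined when two users can signal at full rate while the relay decodes a linear function. The only mechanisms are finite-field addition and the absence of interference. For arbitrary relaying over a matched downlink, the only further possibility is that the adders have carries. Which carries a given noise allows remains open, as does the effect of feedback.

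\appendices

\section{Carries That Come from No Group Can Be Optimal}

We prove Theorem~\ref{t:carry}. For square $q$, there are curves over $\F_q$ of genus $g\to\infty$ with $n+1$ rational points, where $n/g\to\sqrt q-1$~\cite{sti09}. Evaluate, at $n$ of these points, the functions whose only pole is at the remaining point and has order at most $m<n$. The resulting code $\mathcal A_m$ has distance at least $n-m$ and dual distance at least $m-2g+2$.

Since $\sqrt q-1>2d$, we can choose $m$ and $\delta>0$ such that $\mathcal A_m$ has dual distance at least $\delta n$ and $\mathcal A_{dm}$ has distance at least $\delta n$. Applied letterwise, $\kappa$ maps $\mathcal A_m\times\mathcal A_m$ into $\mathcal A_{dm}$. Put
\[
\mathcal W=\mathcal A_m\times\F_q^n,\qquad\mathcal E=\{0\}\times\mathcal A_{dm}.
\]
Suppose that both users employ a subspace $\mathcal C$ with $\mathcal E\subseteq\mathcal C\subseteq\mathcal W$. Then the noiseless output $\bs z$ also lies in $\mathcal C$, and it is one-to-one in each codeword. So it suffices to find such a $\mathcal C$ that achieves the capacity of $z\mapsto z+N$.

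Let $N=(N_1,N_2)$ have independent components. With probability $\delta/3$, $N_1$ is zero, and otherwise it is uniform. With probability $\delta/3$, $N_2$ is uniform, and otherwise it is zero. The uplink is regular. Its only full-rate pair is $(C,C)$, where $C=2\log_2q-H(N)$.

Let $\mathcal T$ be a set of typical noise sequences, of size $q^{2n}2^{-nC+o(n)}$. The relay looks for the unique codeword that leaves typical noise. Call $\bs w\in\mathcal W$ \emph{confusable} if $\bs N-\bs w\in\mathcal T$.

The number of confusable vectors is unchanged when a uniform element of $\mathcal W$ is added to $\bs N$. By the dual distance, the resulting sum is within vanishing total variation of the uniform law. By Markov's inequality, there are at most $|\mathcal W|2^{-nC+o(n)}$ confusable vectors with high probability. When $\bs N$ is typical, no nonzero confusable vector lies in $\mathcal E$, because two typical values of $\bs N_2$ differ in fewer than $\delta n$ places.

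The zero vector is confusable with high probability, so $|\mathcal W|\ge2^{nC-o(n)}$. The code $\mathcal A_{dm}$ corrects $\bs N_2$, so its rate is at most $\log_2q-H(N_2)+o(1)$, which is bounded away from $C$. For small $\epsilon$, we can therefore choose $\mathcal C$ uniformly among the subspaces between $\mathcal E$ and $\mathcal W$ of a fixed size $2^{n(C-\epsilon)+O(1)}$. Each vector outside $\mathcal E$ lies in $\mathcal C$ with probability at most $|\mathcal C|/|\mathcal W|$. By the union bound, the error probability vanishes. Now let $\epsilon\to0$.

Finally, take $q=81$ and $\kappa=u_1^2u_2$. The table of $z$ is a Latin square with identity $(0,0)$. It is not associative, since
\[
\kappa(a,b)+\kappa(a+b,c)-\kappa(b,c)-\kappa(a,b+c)=2abc.
\]
By Albert's theorem~\cite{alb43}, a Latin square with an identity that can be relabeled into a group table is itself associative. So no such relabeling exists.

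\end{document}
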